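# Residual-Weighted Jacobi as a Porous Medium Flow: Sharp Fronts and the Decay of Residual Concentration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-weighted Jacobi relaxes component $k$ with probability proportional to $|r_k|^\ell$. We ask where it spends its updates on the lattice Laplacian with a point source, and show that the answer is governed by the porous medium equation with exponent $\ell+1$. For every dimension $d$, every $\ell>0$ and every step size $\beta\in(0,1]$, the error is almost surely trapped, to leading order, between the potentials of two Barenblatt solutions whose clocks differ by the factor $(2/(2-\beta))^\ell$. The iteration has a sharp front: after $m$ steps the relaxed set lies between two balls with radii of order $(\beta m)^{1/(d+2)}$ and asymptotic ratio below $2^{1/d}$. For $\ell\ge2$ the inverse participation ratio decays like $(\beta m)^{-d/(d+2)}$ at typical iterations. The constants become exact as $\beta\to0$. Without fitted parameters, they reproduce to the printed digits the final residuals of a published experiment at all seven of its step sizes below one.

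**Keywords:** Randomized Jacobi, Residual-weighted sampling, Inverse participation ratio, Porous medium equation, Shape theorem

**MSC Classification:** 65F10, 60K35, 35K65, 68W20

## 1 Introduction

Relaxation methods for elliptic problems are usually understood as diffusion processes. If $A$ has unit diagonal and each step relaxes one of its $n$ components uniformly at random with step size $\beta$, the mean residual after $m$ steps is $(I-\beta A/n)^m r^{(0)}$. For a Laplacian this is a discrete heat flow, and a point source spreads into a Gaussian.

Coleman [1] studies the adaptive rule

$$
\mathbb P(k=j)=\frac{|r_j|^\ell}{\sum_i|r_i|^\ell},\qquad \ell>0 .
$$

For $\ell=2$ and constant diagonal, its expected one-step progress exceeds that of uniform sampling by a factor equal to the inverse participation ratio (IPR), $\nu^2(r)=n\|r\|_4^4/\|r\|_2^4$. The analysis in [1] takes the IPR trajectory as an input. In its two-dimensional point-source experiment, the IPR is $66$, $30$, $21$, $9.9$, $6.8$ and $4.8$ after $1$, $5$, $10$, $50$, $100$ and $200$ sweeps. Each value, multiplied by the square root of the sweep count, is roughly $66$ to $70$. This regularity suggests a question: *what replaces the heat equation under residual weighting, and what region does the iteration work on?*

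Give site $k$ a clock of rate $r_k^\ell/\beta$. Each relaxation moves mass $\beta r_k$ to the neighbors, so the mean outflow is $r_k^{\ell+1}$. This points to the porous medium equation

$$
\partial_t\rho=\tfrac1{2d}\,\Delta\rho^{\ell+1}, \tag{1}
$$

whose point-source solution has compact support. The calculation is only formal. A full relaxation sets $r_k$ to zero, so local averages of $r^{\ell+1}$ cannot be replaced by powers of local averages of $r$. We prove that this roughness can only speed up the flow, and by no more than the factor $\theta^\ell$, where

$$
\theta=\frac{2}{2-\beta}\in(1,2].
$$

The results hold for the unmodified sequential algorithm on the standard stencil. We prove:

1. a two-sided comparison of the error with solutions of (1), uniform in space (Theorem 3);
2. finite speed of propagation, with explicit inner and outer balls whose radii have ratio $2^{1/3}\approx1.26$ for the five-point stencil with $\ell=2$, $\beta=1$ (Theorem 5);
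3. the order of the front radius, the residual norm and, for $\ell\ge2$, the IPR as functions of the iteration count, with exact constants as $\beta\to0$ (Theorem 7 and Corollary 8).

Section 2 discusses earlier work and Section 3 collects the tools. Sections 4–6 contain the proofs. Section 7 compares the formulas with the measurements in [1], and Section 8 concludes.

## 2 Related Work

Residual-weighted selection was analyzed by Gower et al. [2] for sketch-and-project methods, by Steinerberger [3] for the Kaczmarz method, and by Coleman [1] for coordinate relaxation. Greedy selection is treated in [4, 5]. These works bound contraction factors. They do not determine the spatial form of the residual, and [1] leaves open a lower bound on the IPR along the trajectory for localized forcing. Corollary 8 gives an almost sure bound of that kind, of the correct order.

Relaxing a nonnegative residual is a toppling move. Florescu, Peres and Rácz [6] showed that $\Theta(R^{d+2})$ moves are necessary and sufficient to carry a fixed fraction of a point mass to distance $R$, and that greedy toppling achieves this order. The exponent $1/(d+2)$ for the bulk of the mass under optimal or greedy toppling is theirs. We locate the entire relaxed set of a random rule, however weak its bias, and identify the profile. Levine and Peres [7] proved ball bounds for sandpiles by comparing the emitted mass with Green's functions, an idea we also use. Fey and Liu [8] adapted it to the splitting model, where a site above a threshold emits all its mass. Their outer bound requires a negative background, and the ratio of their radii approaches $2^{1/d}$ as the background approaches zero. Our process has no threshold: every site with positive residual is eventually relaxed.

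The porous medium equation has been derived from stick processes [9, 10] and, by Gess and Heydecker [11], from a zero-range process with vanishing particle size. These models have explicit product invariant measures, and the limit theorems concern the density and not its support. We know no such measure for residual-weighted Jacobi. Addario-Berry et al. [12] prove convergence from a point mass to the Barenblatt solution for a deterministic difference scheme. Finite propagation for stochastic porous medium equations is studied in [13].

Our proofs borrow three classical devices: the $H^{-1}$ structure of (1) [14], which corresponds to the $A$-norm of the error; exponential weights in the manner of Davies [15]; and truncation in the manner of De Giorgi.

## 3 Background

### 3.1 Setup and Notation

Let $P$ average over the $2d$ nearest neighbors in $\mathbb Z^d$ and let $A=I-P$. Let $b$ be the indicator of the origin, $x^{(0)}=0$ and $r=b-Ax$. Each iteration draws $k$ with probability proportional to $r_k^\ell$ and adds the *increment* $\beta r_k$ to $x_k$. This moves mass $\beta r_k$ from $k$ to its neighbors in equal parts. Thus $r$ is always a finitely supported probability vector, and $x$ is nondecreasing. Put

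$$
R_{\rm in}=\min\{|k|:x_k=0\},\qquad R_{\rm out}=\max\{|k|:x_k>0\}.
$$

The residual vanishes for $|k|>R_{\rm out}+1$. A run on a finite Dirichlet grid coincides with the run on $\mathbb Z^d$ until a site adjacent to the boundary is relaxed.

Since $Ax\le0$ off the origin and $x$ has finite support, the *maximum principle* holds: for $K>0$, the maximum of $x$ over $|k|\ge K$ is attained in the shell $K\le|k|<K+1$.

We embed the iteration in continuous time by relaxing $k$ at rate $r_k^\ell/\beta$. The total rate after $m$ relaxations is at most $(1+2dm)/\beta$, so there is no explosion. The state at time $t$ is $x(t)=x^{(m(t))}$, where $m(t)$ counts relaxations. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d$ and $\ell$, and limits are taken with $\beta$ fixed.

**Lemma 1 (Concentration).** *Let $Z_t$ be a sum, over the relaxations up to time $t$, of amounts in $[0,\alpha]$ determined by the time, the site and the preceding state. Let $\tilde Z_t$ be its compensator. For $\delta\in(0,1]$ and $\lambda>0$, with probability at least $1-2e^{-\delta\lambda/\alpha}$,*

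$$
|Z_t-\tilde Z_t|\le\delta\tilde Z_t+\lambda\qquad\text{for all }t.
$$

*In particular, $|Z_t-\tilde Z_t|\le\delta\tilde Z_t+O(1)$ almost surely.*

*Proof.* This is standard. Since $e^{\pm\delta y}-1\le\pm\delta y+\delta^2y$ on $[0,1]$, the processes $\exp\{\frac\delta\alpha(\pm(Z-\tilde Z)-\delta\tilde Z)\}$ are nonnegative supermartingales. Apply the maximal inequality. ∎

### 3.2 The Barenblatt Solution

Let $\omega_d$ be the volume of the unit ball and $a=\int(1-|\xi|^2)_+^{1/\ell}\,d\xi$. Define

$$
\Phi_R(\xi)=\frac1{aR^d}\Big(1-\frac{|\xi|^2}{R^2}\Big)_+^{1/\ell},
\qquad
R(t)^{d\ell+2}=\frac{(d\ell+2)(\ell+1)}{d\ell\,a^\ell}\,t .
$$

Then $B(\xi,t)=\Phi_{R(t)}(\xi)$ is the unit point-source solution of (1) [14]. Direct integration gives

$$
M(t):=\int_0^t\!\!\int B^\ell=\frac{2d\ell\,\omega_d}{(\ell+1)(d+2)^2}\,R(t)^{d+2}. \tag{2}
$$

Let $\Gamma$ be the fundamental solution of $-\frac1{2d}\Delta$. It equals $-|\xi|$ for $d=1$, $-\frac2\pi\log|\xi|$ for $d=2$, and $\frac{2}{(d-2)\omega_d}|\xi|^{2-d}$ for $d\ge3$. By (1) and Newton's theorem, the potential $V(\cdot,t)=\Gamma*B(\cdot,t)$ satisfies

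$$
-\tfrac1{2d}\Delta V=B,\qquad \partial_tV=-B^{\ell+1},\qquad V\le\Gamma\ \text{ with equality for }|\xi|\ge R(t). \tag{3}
$$

Since $B$ is Hölder continuous with compact support, the second spatial derivatives of $V$ are bounded and uniformly continuous, uniformly for $t$ in compact subsets of $(0,\infty)$. Also $B^{\ell+1}\le CR(t)^{2-d}/t$, so

$$
0\le V(\xi,t)-V(\xi,t')\le C\,\frac{t'-t}{t}\,R(t)^{2-d}\qquad(t\le t'). \tag{4}
$$

### 3.3 The Error and Its Rescaling

There is a symmetric function $g$ on $\mathbb Z^d$ with $Ag=b$ and $g_k=\Gamma(k)+O(|k|^{-d})$ [16, Chapter 4]. It is $\sum_{j\ge0}P^jb$ for $d\ge3$, a constant minus the potential kernel for $d=2$, and $\Gamma$ for $d=1$. We call $u=g-x$ the *error*. It is nonincreasing in time, and $r=Au$ and $u=g*r$.

For real $N\ge1$ let $\Lambda=N^{-1}\mathbb Z^d$ and $t_N=N^{d\ell+2}$. Let $\kappa_N=-\frac2\pi\log N$ if $d=2$ and $\kappa_N=0$ otherwise. In the variables $\xi=k/N$ and $s=t/t_N$, put

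$$
\hat u=N^{d-2}(u-\kappa_N),\quad \hat g=N^{d-2}(g-\kappa_N),\quad \hat x=\hat g-\hat u,\quad \hat r=N^dr=N^2A\hat u .
$$

This rescaling leaves $V$ and $B$ unchanged. Site $\xi$ is relaxed at rate $N^2\hat r^\ell/\beta$, and a relaxation lowers $\hat u(\xi)$ by $\beta\hat r(\xi)/N^2$. For fixed $\delta,t>0$, as $N\to\infty$,

$$
\hat g\to\Gamma\ \text{ uniformly on }|\xi|\ge\delta,\qquad \hat g\ge V(\cdot,t)-o(1)\ \text{ uniformly on }\Lambda. \tag{5}
$$

Away from the origin, and everywhere if $d=1$, the second statement follows from $V\le\Gamma$. Near the origin for $d\ge2$, use the minimum principle for the superharmonic function $g$, together with $\Gamma(\xi)\to\infty$ as $\xi\to0$.

## 4 Comparison with the Porous Medium Flow

The origin of $\theta$ can be seen in one step. If $v$ is a comparison function with $(Av)_k=\rho$, relaxing $k$ changes $\|u-v\|_A^2$ by

$$
\beta(2-\beta)\,r_k\,(\theta\rho-r_k).
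$$

A squared distance cannot become negative, so the iteration cannot keep relaxing residuals larger than $\theta\rho$. Exponential weights turn this observation into a pointwise bound.

### 4.1 A Comparison Principle

**Proposition 2.** *Fix $t_0,\varepsilon,K>0$. For all sufficiently large $N$, and for the rescaled process started from any reachable state, each conclusion below holds simultaneously for $|\xi|\le K$ and $0\le s\le1$ with probability at least $1-e^{-N}$.*

*(a) Let $v(\xi,s)=V(\xi,t_0+s)$. If $\hat u\le v+\varepsilon$ on $\Lambda$ at $s=0$, then $\hat u\le v+3\varepsilon$.*

*(b) Let $v(\xi,s)=V(\xi,t_0+\theta^\ell s)$. If $\hat u\ge v-\varepsilon$ on $\Lambda$ at $s=0$, then $\hat u\ge v-3\varepsilon$.*

*Proof.* Here constants may depend on all the fixed parameters. Terms $o(1)$ are uniform in $\xi$, $s$ and the state. Sums run over $\Lambda$, and $\mathcal L$ is the generator, including the time derivative.

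*Step 1: Notation.* Put

$$
h=N^{-1/2},\qquad \psi=\sqrt{1+|\xi|^2},\qquad \rho=-\tfrac1{2d}\Delta v,\qquad q=\max(\rho,\eta),
$$

where $(\ell+\theta^\ell)\eta^{\ell+1}=\varepsilon/2$. The function $\rho^\ell$ is bounded and Lipschitz in $(\xi,s)$. Hence so are $\rho^{\ell+1}$ and all powers of $q$. A Lipschitz function $\mu$ satisfies $|A\mu|\le C/N=Ch^2$. Moreover $N^2Av=\rho+o(1)$. For positive $\zeta$, Jensen's inequality gives

$$
A\zeta\le\zeta\,\big(1-e^{-A\log\zeta}\big). \tag{6}
$$

*Step 2: Proof of (a).* Let

$$
\zeta=\exp\{hN^2(\hat u-v-\varepsilon s)-\psi\},\qquad Z=\sum\zeta,\qquad y=\frac{1-e^{-h\hat r}}h\in[0,\hat r].
$$

The term $\psi$ makes the sum converge. We have $A\log\zeta=h(\hat r-\tilde\rho)$ with $\tilde\rho=\rho+o(1)$, so (6) gives $A\zeta\le h\zeta(e^{h\tilde\rho}y-\tilde\rho)$. Take $\mu=(\ell+1)q^\ell$. From $\sum\mu A\zeta=\sum\zeta A\mu\ge-Ch^2Z$ we obtain

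$$
\sum\zeta\,\big[\mu e^{h\tilde\rho}y-\mu\rho+o(1)\big]\ge0. \tag{7}
$$

A relaxation multiplies $\zeta(\xi)$ by $e^{-h\beta\hat r}$, and $(1-e^{-h\beta\hat r})/\beta\ge hy$ by concavity. Together with (3) this gives

$$
\mathcal LZ\le hN^2\sum\zeta\,\big[\rho^{\ell+1}-\varepsilon-y^{\ell+1}\big].
$$

Add $hN^2$ times (7), and use $\sup_{y\ge0}(\mu e^{h\tilde\rho}y-y^{\ell+1})=\ell q^{\ell+1}+o(1)$:

$$
\mathcal LZ\le hN^2\sum\zeta\,\big[\rho^{\ell+1}+\ell q^{\ell+1}-(\ell+1)q^\ell\rho-\varepsilon+o(1)\big].
$$

The first three terms cancel where $q=\rho$. Elsewhere their sum is at most $\ell\eta^{\ell+1}\le\varepsilon/2$. So for large $N$, $Z$ is a nonnegative local supermartingale, and hence a supermartingale.

Initially $Z\le CN^de^{\varepsilon N^{3/2}}$. A violation of the conclusion forces $Z\ge c\,e^{2\varepsilon N^{3/2}}$. The maximal inequality proves (a).

*Step 3: The functional for (b).* Now let $\gamma=q/\ell$ and

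$$
\zeta=\exp\{hN^2(v-\hat u-\varepsilon s)-\psi\},\qquad Z=\sum\zeta A\zeta+h\sum\gamma\zeta^2 .
$$

Both sums are nonnegative. By (6), with another $\tilde\rho=\rho+o(1)$,

$$
A\zeta\le\zeta\big(1-e^{h(\hat r-\tilde\rho)}\big)\le h\zeta(\tilde\rho-\hat r). \tag{8}
$$

Pointwise, $\zeta A\zeta\ge\frac12A(\zeta^2)$. For every bounded Lipschitz $\mu\ge0$, this and (8) imply

$$
\sum\mu\,\zeta A\zeta\ge-Ch^2\sum\zeta^2,\qquad 
\sum\zeta^2\mu\hat r\le\sum\zeta^2\big(\mu\rho+o(1)\big). \tag{9}
$$

Between relaxations $\partial_s\zeta=-hN^2w\zeta$, where $w=\theta^\ell\rho^{\ell+1}+\varepsilon$. The first inequality in (9), with $\mu=w$, and the boundedness of $\partial_s\gamma$ give

$$
\partial_sZ\le h^2N^2\sum\zeta^2\big(-2\gamma w+o(1)\big). \tag{10}
$$

*Step 4: The jumps.* A relaxation multiplies $\zeta(\xi)$ by $E=e^{h\beta\hat r}$. It changes $Z$ by

$$
2(E-1)\zeta A\zeta+(E-1)^2\zeta^2+h\gamma(E^2-1)\zeta^2\le\zeta^2(E-1)F(\hat r),
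$$

where, by the first inequality in (8),

$$
F(z)=(1+h\gamma)(1+e^{h\beta z})-2e^{h(z-\tilde\rho)} .
$$

For bounded $z$ we have $F(z)=h[2\gamma+2\rho-(2-\beta)z+o(1)]$. Thus $F(z_*)<0$ for a sufficiently large constant $z_*$ and all large $N$. Since $e^{-hz}F(z)$ is decreasing, relaxations with $\hat r\ge z_*$ decrease $Z$.

For the remaining relaxations, put $\mu=2\gamma(\theta q)^\ell$. Substituting $z=\theta qy$ gives

$$
z^\ell\big(2\gamma+2q-(2-\beta)z\big)=\mu\,y^\ell(\ell+1-\ell y)\le\mu .
$$

Multiply the jump by its rate $N^2\hat r^\ell/\beta$ and use $\rho\le q$. In both cases, site $\xi$ contributes at most $h^2N^2\zeta^2(\mu\hat r+o(1))$ to $\mathcal LZ$.

*Step 5: Conclusion.* Combining this with (10) and the second inequality in (9),

$$
\mathcal LZ\le h^2N^2\sum\zeta^2\Big[2\gamma\big(\theta^\ell q^\ell\rho-\theta^\ell\rho^{\ell+1}-\varepsilon\big)+o(1)\Big].
$$

The inner parenthesis is at most $\theta^\ell\eta^{\ell+1}-\varepsilon\le-\varepsilon/2$, and $\gamma\ge\eta/\ell$. So $Z$ is a supermartingale for large $N$. Initially $Z\le CN^de^{2\varepsilon N^{3/2}}$, while a violation forces $Z\ge c\,h\,e^{4\varepsilon N^{3/2}}$. The maximal inequality proves (b). ∎

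### 4.2 Trapping the Error

**Theorem 3 (Porous medium bounds).** *For every $d\ge1$, $\ell>0$ and $\beta\in(0,1]$, almost surely as $t\to\infty$, uniformly in $k\in\mathbb Z^d$,*

$$
V(k,\theta^\ell t)-o\big(R(t)^{2-d}\big)\ \le\ u_k(t)\ \le\ V(k,t)+o\big(R(t)^{2-d}\big).
$$

*Proof. Step 1: The lower bound.* Fix $t_0,\varepsilon>0$ and put $R'=R(t_0+\theta^\ell)$. By (5), the initial state satisfies the hypothesis of Proposition 2(b) for large $N$. Take $K=R'+1$. By Borel–Cantelli, almost surely for all large integers $N$,

$$
\hat u(\xi,1)\ge V(\xi,t_0+\theta^\ell)-3\varepsilon\qquad(|\xi|\le K).
$$

By (3) and (5), $\hat x(\xi,1)\le4\varepsilon$ for $R'\le|\xi|\le K$. The maximum principle extends this to

$$
x_k(t_N)\le4\varepsilon N^{2-d}\qquad\text{for all }|k|\ge R'N. \tag{11}
$$

Hence $\hat u(\cdot,1)\ge V(\cdot,t_0+\theta^\ell)-5\varepsilon$ on all of $\Lambda$. Let $t_0,\varepsilon\to0$ along a sequence and use (4). Monotonicity of $u$ and (4) cover the times between $t_N$ and $t_{N+1}$.

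*Step 2: Starting the upper bound.* The initial state does not satisfy the hypothesis of Proposition 2(a) for small $\varepsilon$ when $d\ge2$, so we argue scale by scale. Say that a state *has age $\sigma$* if $u_k\le V(k,\sigma)$ for all $|k|\le R(\sigma)$. Since $u\le g$, (3) and (5) show that every such state satisfies

$$
u\le V(\cdot,\sigma)+o\big(R(\sigma)^{2-d}\big)\quad\text{on }\mathbb Z^d, \tag{12}
$$

with a deterministic error term as $\sigma\to\infty$.

Every age is reached in finite time almost surely. To see this, let $x(\infty)$ be the monotone limit of $x(t)$. If $x_k(\infty)<\infty$, Lemma 1 gives $\int_0^\infty r_k^{\ell+1}dt<\infty$. In that case $r_k=b_k+(Px)_k-x_k$ has a limit, which must be zero. Hence $x(\infty)\ge b+Px(\infty)$ at every site, and so $x(\infty)\ge\sum_jP^jb$. For $d\ge3$ this gives $\lim u_k\le0<V(k,\sigma)$. For $d\le2$, recurrence gives $u_k\to-\infty$.

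*Step 3: Propagation.* Fix $\delta\in(0,\frac12)$ and put $\lambda=1+\delta-\delta^2$. By (3) we can choose $\varepsilon>0$ with

$$
3\varepsilon\le V(\xi,\lambda)-V(\xi,1+\delta)\qquad(|\xi|\le R(\lambda)).
$$

Apply Proposition 2(a) with $t_0=1$ and $t_N=\sigma$, using (12). For large $\sigma$, a state of age $\sigma$ has age $\lambda\sigma$ after a further time $\delta\sigma$, except with probability $\exp(-\sigma^{1/(d\ell+2)})$.

Let $T_0$ be the first time at which the state has age $\sigma_0$. Put $\sigma_i=\lambda^i\sigma_0$ and

$$
T_i=T_0+\delta\sum_{j<i}\sigma_j=T_0+\frac{\sigma_i-\sigma_0}{1-\delta}.
$$

By the strong Markov property, the state has age $\sigma_i$ at time $T_i$ for every $i$, with probability tending to one as $\sigma_0\to\infty$. For large $i$ and $t\in[T_i,T_{i+1}]$ we have $(1-2\delta)t\le\sigma_i\le t$. On this event, (12) gives

$$
u(t)\le V(\cdot,(1-2\delta)t)+o\big(R(t)^{2-d}\big).
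$$

This conclusion does not involve $\sigma_0$, so it holds almost surely. Let $\delta\to0$ and use (4). ∎

## 5 The Front

Estimate (11) says that the iterate is small outside a ball. We now show that it vanishes outside a slightly larger one. The key lemma is deterministic and holds for every order of relaxation.

**Lemma 4 (Halving).** *There are $c_0,L_0>0$, depending only on $d$, with the following property. Let $H>0$, $L\ge L_0$, $|k|\ge L$ and $Q=\{j:|j-k|<L\}$. Suppose that after some sequence of relaxations, $x_j\le H$ whenever $|j-k|<L+1$. Suppose also that each site of $Q$ has received at most $c_0L^2$ increments smaller than $3H/L^2$. Then $x_k\le H/2$.*

*Proof.* Put $\alpha=H/L^2$, $z_j=x_j-\alpha|j-k|^2$ and $y=z_+\mathbf 1_Q$. The origin is not in $Q$, so at every stage $Az=\alpha-r\le\alpha$ on $Q$. Also $z\le0$ on the outer boundary of $Q$. Where $y>0$ we therefore have $Ay\le Az$, and where $y=0$ we have $Ay\le0$. Thus

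$$
Ay\le\alpha\quad\text{on }\mathbb Z^d\text{ at every stage.} \tag{13}
$$

Suppose that a relaxation raises $y_j$ by $Y$, producing $y'$. It changes $\langle y,Ay\rangle$ by $Y(2(Ay')_j-Y)\le Y(2\alpha-Y)$. This energy starts at zero and is nonnegative. Summing over all relaxations gives $\sum Y(2\alpha-Y)\ge0$, so at the end

$$
\alpha\|y\|_1=\alpha\sum Y\le\sum Y(3\alpha-Y)\le\tfrac94\alpha^2\,\#\{0<Y<3\alpha\}.
$$

At each site, every positive $Y$ after the first equals the increment of $x$. Hence $\|y\|_1\le\frac94\alpha|Q|(1+c_0L^2)$.

Iterate (13) $i=\lfloor L^2/4\rfloor$ times, and use the standard bound $Ci^{-d/2}$ on the entries of $P^i$ [16]:

$$
x_k=y_k\le i\alpha+(P^iy)_k\le H/4+C(c_0+L^{-2})H .
$$

This is at most $H/2$ for small $c_0$ and large $L_0$. ∎

**Theorem 5 (Inner and outer balls).** *For every $d\ge1$, $\ell>0$ and $\beta\in(0,1]$, almost surely*

$$
\liminf_{t\to\infty}\frac{R_{\rm in}(t)}{R(t)}\ge1,\qquad
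\limsup_{t\to\infty}\frac{R_{\rm out}(t)}{R(t)}\le\theta^{\ell/(d\ell+2)}<2^{1/d}.
$$

*Proof. Step 1: The inner ball.* Fix $\delta\in(0,1)$. By (5) and Theorem 3,

$$
x(t)=g-u(t)\ge V(\cdot,(1-\delta)t)-V(\cdot,t)-o\big(R(t)^{2-d}\big).
$$

By (3) and scaling, the difference of potentials is at least a positive multiple of $R(t)^{2-d}$ on $|k|\le R((1-\delta)t)$. So $x(t)>0$ there for large $t$. Let $\delta\to0$.

*Step 2: Small increments are rare.* Fix $\eta>0$ and choose $t_0$ so that $R'\le R(\theta^\ell)+\eta$ in (11). For integer $N$ and $0\le i\le J=\lceil\log^2N\rceil$, put

$$
H_i=2^{-i}\,4\varepsilon N^{2-d},\qquad L_i=\frac{\eta N}{(i+1)^2},\qquad K_0=R'N,\qquad K_{i+1}=K_i+L_i+1 .
$$

All sites used below lie within distance $O(N)$ of the origin. At a given site, increments of size at most $\alpha$ occur at rate at most $\beta^{-1-\ell}\alpha^\ell$. So the number of increments below $3H_i/L_i^2$ up to time $t_N$ has compensator at most

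$$
\beta^{-1-\ell}\big(12\,\varepsilon\,\eta^{-2}\,2^{-i}(i+1)^4\big)^\ell N^2 .
$$

Choose $\varepsilon$, independently of $N$, so that this is at most $c_0L_i^2/4$ for every $i$. By Lemma 1, the number exceeds $c_0L_i^2$ with probability at most $2e^{-c_0L_i^2/2}$. The probability that the site receives any increment of size at most $H_J$ is bounded by $\beta^{-1-\ell}H_J^\ell t_N$.

Both bounds decay faster than any power of $N$. By a union bound and Borel–Cantelli, almost surely none of these events occurs for large $N$.

*Step 3: The outer ball.* We show by induction that $x_k(t_N)\le H_i$ for $|k|\ge K_i$. The case $i=0$ is (11). Given the case $i$, Lemma 4 yields $x_k\le H_{i+1}$ on the shell $K_{i+1}\le|k|<K_{i+1}+1$. The maximum principle extends the bound outward.

On the last shell $x\le H_J$, but no site there has received an increment that small. So $x$ vanishes on that shell, and hence beyond it. For large $N$,

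$$
R_{\rm out}(t_N)\le K_J\le\big(R(\theta^\ell)+3\eta\big)N .
$$

Finally, $R(\theta^\ell)N=\theta^{\ell/(d\ell+2)}R(t_N)$, the radius $R_{\rm out}$ is nondecreasing, and $\eta$ is arbitrary. ∎

## 6 Residual Decay and the Inverse Participation Ratio

### 6.1 From the Error to the Residual

The residual is a second difference of the error, so Theorem 3 controls it only weakly. The energy identity supplies a strong bound. Put $p=\ell+2$ and, with norms taken over $\mathbb Z^d$,

$$
D(t)=\frac{\|r(t)-B(\cdot,t)\|_p}{\|B(\cdot,t)\|_p}.
$$

**Proposition 6.** *Almost surely,* $\displaystyle\limsup_{t\to\infty}\frac1t\int_t^{2t}D^p\le C\beta$.

*Proof.* Write $\int$ for $N^{-d}\sum_\Lambda$, and $\iint$ for its integral over $1\le s\le3$. It suffices to show that $\iint|\hat r-B|^p\le C\beta$ for all large integers $N$.

Since $\theta^\ell-1\le C\beta$, Theorems 3 and 5 and (4) give the following, almost surely for large $N$ and all $s\in[1,3]$. The function $\hat r$ is supported in $|\xi|\le C$, has $\int\hat r=1$, and $|\hat u-V|\le C\beta$ everywhere.

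*Step 1: Weak estimates.* For $\phi\in C_c^2$, summation by parts gives

$$
\int\phi\,\hat r=\int\hat u\,N^2A\phi=\int\phi B+O\big(\beta\|\Delta\phi\|_{L^1}\big)+o(1).
$$

Take $\phi$ to be $V(\cdot,s)$ times a cutoff. Then

$$
\mathcal E(s):=\int\hat u\,\hat r=\int VB+O(\beta). \tag{14}
$$

Next take spatial mollifications of $B^{\ell+1}$. They converge uniformly, and by (1) they satisfy $\|\Delta\phi\|_{L^1}\le2d\|\partial_sB\|_{L^1}\le C$. Therefore

$$
\iint B^{\ell+1}(\hat r-B)=O(\beta). \tag{15}
$$

*Step 2: Energy dissipation.* Relaxing $k$ lowers $\mathcal E$ by exactly $\beta(2-\beta)N^{d-2}r_k^2$. The compensator of the total decrease over $[1,3]$ is thus $(2-\beta)\iint\hat r^p$.

These jumps are at most $C/\log^2N$. For $d=1$ this follows from $r_k\le1$. For $d\ge2$, use $u=g*r$ and the lower bound on $\hat g$ in (5). On the support of $r$ they give

$$
C\ge\hat u(k/N)\ge\hat g(0)\,r_k-C .
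$$

The jump bound follows because $\hat g(0)\ge c\log N$ for $d=2$ and $\hat g(0)\ge cN^{d-2}$ for $d\ge3$.

Apply Lemma 1 to the jumps truncated at $\alpha=C/\log^2N$, with $\delta=\lambda=\beta/2$. The failure probabilities are summable in $N$, and the truncation is eventually inactive. In the continuum, (3) and the symmetry of $\Gamma$ give $\frac d{ds}\int VB=-2\int B^p$. Hence, by (14),

$$
(1-\tfrac\beta2)(2-\beta)\iint\hat r^p\le\mathcal E(1)-\mathcal E(3)+\tfrac\beta2\le2\iint B^p+C\beta .
$$

It follows that $\iint\hat r^p\le\iint B^p+C\beta$.

*Step 3: Convexity.* For $y,z\ge0$ and $p\ge2$,

$$
|y-z|^p\le y^p-z^p-pz^{p-1}(y-z),
$$

as one sees by integrating $|\tau^{p-1}-z^{p-1}|\ge|\tau-z|^{p-1}$ between $z$ and $y$. Apply this with $y=\hat r$ and $z=B$, and use (15) and Step 2. ∎

### 6.2 Laws in the Iteration Count

We now remove the auxiliary clock. Define $R_m$ by setting $M=\beta m$ in (2):

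$$
R_m=\left(\frac{(\ell+1)(d+2)^2}{2d\ell\,\omega_d}\,\beta m\right)^{1/(d+2)} .
$$

A property holds for *$\varepsilon$-most* $m$ if the set of exceptions has upper density at most $\varepsilon$.

**Theorem 7 (Front and profile after $m$ iterations).** *For each $\varepsilon>0$ there are $C_\varepsilon,\beta_\varepsilon>0$, depending only on $d,\ell,\varepsilon$, such that the following hold almost surely.*

*(i) For any $\beta\in(0,1]$, $R_{\rm in}\ge cR_m$ and $R_{\rm out}\le CR_m$ for all large $m$. For $\varepsilon$-most $m$,*

$$
\|r^{(m)}\|_p\le C_\varepsilon\|\Phi_{R_m}\|_p .
$$

*(ii) For $\beta\le\beta_\varepsilon$, $R_{\rm in}\ge(1-\varepsilon)R_m$ and $R_{\rm out}\le(1+\varepsilon)R_m$ for all large $m$. For $\varepsilon$-most $m$,*

$$
\|r^{(m)}-\Phi_{R_m}\|_p\le\varepsilon\|\Phi_{R_m}\|_p .
$$

*Proof. Step 1: Counting relaxations.* Let $W=\sum_kr_k^\ell$ and write $R=R(t)$. By Lemma 1, $\beta m(t)\sim\int_0^tW$. Both $r$ and $B$ are eventually supported on at most $CR^d$ sites, and $M'\asymp R^{d-d\ell}$. Use $|y^\ell-z^\ell|\le|y-z|^\ell$ if $\ell\le1$, and $|y^\ell-z^\ell|\le C(|y-z|^\ell+z^{\ell-1}|y-z|)$ otherwise. Hölder's inequality gives

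$$
|W/M'-1|\le C\big(D^\ell+D^{\min(\ell,1)}\big)+o(1). \tag{16}
$$

Since $M$ is a multiple of a positive power of $t$, summing Proposition 6 over dyadic intervals gives

$$
\limsup_{t\to\infty}\frac1{M(t)}\int_1^tM'D^p\le C\beta. \tag{17}
$$

By (16), (17) and Jensen's inequality,

$$
\limsup_{t\to\infty}\Big|\frac{\beta m(t)}{M(t)}-1\Big|\le C\beta^{\min(\ell,1)/p}. \tag{18}
$$

We also need a lower bound when $\beta$ is not small. By Proposition 6, $D\le C$ on at least half of $[t/2,t]$. For small $c$, the set $\{r_k\ge cR^{-d}\}$ carries at least half the mass. When $D\le C$, Hölder's inequality shows that this set has at least $cR^d$ sites, so $W\ge cM'$. Hence $\beta m(t)\ge cM(t)$ for large $t$.

Now $R_{m(t)}/R(t)=(\beta m(t)/M(t))^{1/(d+2)}$. This ratio eventually lies in $[c,C]$, and by (18) it is eventually close to one if $\beta$ is small. Theorem 5 gives both statements about the radii.

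*Step 2: Exceptional iterations.* Fix $\lambda>0$ and count the relaxations immediately before which $D>\lambda$. By (16), eventually

$$
W\,\mathbf 1_{\{D>\lambda\}}\le C(1+\lambda)^\ell\lambda^{-p}\,M'D^p .
$$

Lemma 1, (17) and $\beta m\ge cM$ show that these relaxations have upper density at most $C\beta(1+\lambda)^\ell\lambda^{-p}$. For (i), take $\lambda$ large. For (ii), take $\lambda$ small and then $\beta$ small. In both cases Step 1 allows us to replace $\Phi_{R(t)}$ by $\Phi_{R_m}$, using the uniform continuity of $\Phi_1$ for (ii). ∎

We write $\nu^2/n$ for $\|r\|_4^4/\|r\|_2^4$, which does not depend on the size of the grid.

**Corollary 8 (Residual norm and IPR).** *For each $\beta\in(0,1]$ and $\varepsilon>0$, almost surely*

$$
c\le(\beta m)^{\frac d{d+2}}\,\|r^{(m)}\|_2^2\le C_\varepsilon,
\qquad
c\le(\beta m)^{\frac d{d+2}}\,\frac{\nu^2(r^{(m)})}n\le C_\varepsilon .
$$

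*The lower bounds hold for all large $m$. The upper bounds hold for $\varepsilon$-most $m$, the second provided $\ell\ge2$. If $d=2$ and $\beta$ is sufficiently small, then for $\varepsilon$-most $m$, with relative error at most $\varepsilon$,*

$$
\|r^{(m)}\|_2^2\approx\frac{(\ell+1)^{3/2}}{2(\ell+2)\sqrt{\pi\ell\,\beta m}},
\qquad\text{and, for }\ell=2,\qquad
\frac{\nu^2}{n}\approx\frac4{3\sqrt{6\pi\beta m}} . \tag{19}
$$

*Proof.* By Cauchy–Schwarz, both $\|r\|_2^2$ and $\nu^2/n$ are at least $1/|\operatorname{supp}r|\ge cR_m^{-d}$. On $O(R_m^d)$ sites, Hölder's inequality transfers the relative $p$-norm estimates of Theorem 7 to the $2$-norm, and to the $4$-norm when $p\ge4$. This gives the upper bounds and reduces (19) to integrals of $\Phi_{R_m}$. For $d=2$,

$$
R_m^4=\frac{4(\ell+1)\beta m}{\pi\ell},\qquad \int\Phi_R^2=\frac{(\ell+1)^2}{\pi\ell(\ell+2)R^2}.
$$

For $\ell=2$ we also have $\int\Phi_R^4/(\int\Phi_R^2)^2=4/(3\pi R^2)$. Substitution gives (19). ∎

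**Remark 1 (Finite grids).** Consider a cubic Dirichlet grid with $n$ points and a central source. By Theorem 7, the front stays away from the boundary for $m\le cn^{1+2/d}/\beta$, with probability tending to one as $n\to\infty$. The laws above therefore describe the first $cn^{2/d}/\beta$ sweeps, during which the IPR falls from $n$ to order one (for $\ell\ge2$).

**Remark 2 (The best exponent).** The square of the first constant in (19) is proportional to $(\ell+1)^3/(\ell(\ell+2)^2)$. Its logarithmic derivative is $(\ell-2)/(\ell(\ell+1)(\ell+2))$. So in two dimensions and in the small-step limit, the residual norm is smallest at exactly $\ell=2$. Greedier sampling increases it.

### 6.3 Limitations

At fixed $\beta$ we prove bounds between two balls, and not the existence of a limit shape. The exact constants require $m\to\infty$ followed by $\beta\to0$. The upper bounds in Corollary 8 allow a small fraction of exceptional iterations, and the one for the IPR needs $\ell\ge2$. The almost sure lower bound on the IPR is weaker in form than the bound on every sample path assumed for the global rate in [1]. All results concern sequential execution.

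## 7 Comparison with Published Experiments

We ran no new experiments. The `poisson` problem of [1] is, after rescaling, our problem on a $128\times128$ grid. For $\ell=2$, formula (19) predicts

$$
\|r^{(m)}\|_2/\|b\|_2\approx0.509\,(\beta m)^{-1/4}.
$$

After $200$ sweeps $R_m\approx50\beta^{1/4}$, which is inside the grid. Table 1 compares the prediction with the step-size study in [1]. Those runs used 96 threads, so the comparison also tests the formula outside the sequential model.

**Table 1.** Formula (19) and the measurements of [1] (residuals are for refreshed reads). No parameter is fitted.

| $\beta$ | Residual at 200 sweeps, predicted | Measured | Sweeps to $0.05$, predicted | Measured |
|---|---|---|---|---|
| 0.005 | 0.0450 | 0.045 | 131 | 130 |
| 0.01 | 0.0378 | 0.038 | 65.6 | 65 |
| 0.02 | 0.0318 | 0.032 | 32.8 | 33 |
| 0.05 | 0.0253 | 0.025 | 13.1 | 13 |
| 0.1 | 0.0213 | 0.021 | 6.6 | 6.5 |
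| 0.25 | 0.0169 | 0.017 | 2.6 | not reported |
| 0.5 | 0.0142 | 0.014 | 1.3 | not reported |
| 1 | 0.0120 | 0.013 | 0.66 | 1.2 |

The final residuals agree to the printed digits for every $\beta\le0.5$. At $\beta=1$ we have proved the exponents but not the constants, and the measured constants do differ. The sequential IPR values quoted in Section 1 follow the exponent $-1/2$ of Corollary 8 with a prefactor near $68$, while the small-step formula would give $39$. Likewise, the full-step residuals in [1] still decrease from $\ell=2$ to $\ell=4$, so Remark 2 should not be extrapolated to $\beta=1$.

## 8 Discussion and Conclusion

Residual weighting changes the diffusion underlying Jacobi relaxation from linear to degenerate. Every positive exponent confines the work to a nearly round region with radius of order $(\beta m)^{1/(d+2)}$. For $\ell\ge2$, the IPR at a typical iteration is comparable to the ratio of the grid volume to the volume of that region. This accounts for the power law observed in [1]. It also indicates that the value near $5.7$ measured there over sweeps $100$–$200$ belongs to the same decay.

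The main remaining question is whether, at fixed $\beta$, the error follows a single Barenblatt potential $V(\cdot,\chi t)$ for a deterministic constant $\chi$. Theorem 3 would force $1\le\chi\le\theta^\ell$, and the argument of Section 5 would then make the limit shape an exact ball.
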